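# Multiagent Evaluation with Relaxed Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much precision is lost when uncertainty in payoffs is propagated efficiently to uncertainty in agent rankings. The shortest path method of Rowland et al. bounds α-Rank weights by directing each uncertain response graph edge independently. It therefore allows a player to have cyclic preferences, which no payoff table produces. We ask how far the payoff error bars must be widened before genuine games attain the resulting bounds. For $K$ players, $n$ strategies each and perturbation level $\varepsilon$, a factor $\min\{n-1,O(\log(Kn/\varepsilon))\}$ suffices, with no error in the weights. For two players and $\varepsilon=n^{-a}$ with $a\ge20$, the worst-case factor is $\Theta(\min\{n,a\log n/\log a\})$. Some loss is unavoidable: achieving any fixed factor below 2 is NP-hard, even with a large additive error. Finally, we give a polynomial-time stopping rule whose sample complexity is governed by the stability of the top rank.

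## 1 Introduction

Learned agents are often compared by estimating a payoff table from simulated matches and applying a ranking method such as α-Rank [10]. Since the table is noisy, the ranking needs error bars. Rowland et al. [13, Section 5] pose the task of finding the smallest and largest weight that a strategy profile can receive when each payoff ranges over its confidence interval. Their method lists the response graph edges whose direction is in doubt, and optimizes over those directions by dynamic programming. They note that this admits combinations of edges that may not come from any payoff table [13, Appendix G].

Consider three strategies with estimated payoffs $0.6$, $0.5$ and $0.4$ against a fixed opponent, each known to within $0.06$. The second may be better than the first, and the third may be better than the second, but not both. The relaxation permits both. With $n$ strategies, it permits a sequence of supposed improvements leading from the best strategy to the worst. To our knowledge, the effect on the intervals has not been quantified, and the complexity of the original task has not been determined.

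We measure the loss by the factor by which the payoff radius must be inflated for the exact interval to contain the relaxed one. A factor $\kappa$ can be offset by roughly $\kappa^2$ times as many matches.

We make three contributions. First, we bound this factor for all games, with matching lower bounds for two players. Second, we prove that no efficient method achieves a fixed factor below 2 unless P = NP. Third, we use our bound to analyze a stopping rule that need not resolve every edge.

## 2 Preliminaries

This section fixes notation and defines the two intervals. Related work is discussed in Appendix A.

**Games.** Player $k\in[K]$ has a strategy set $S^k$ with $2\le|S^k|\le n$, and receives payoff $\mathbf M^k(s)\in\mathbb R$ at profile $s\in S=\prod_kS^k$. A *line* of player $k$ is a set $\{(\sigma,s^{-k}):\sigma\in S^k\}$. Two profiles on a common line are *neighbors*, and are joined by an edge. A table is *strict* if $\mathbf M^k$ has no ties on any line of player $k$, for every $k$. An *orientation* $O$ gives each edge a direction. The *response graph* of a strict table directs each edge towards the higher payoff for the deviating player.

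**α-Rank.** We use the perturbed, multi-population, infinite-α model. Fix $\varepsilon\in(0,1/2)$ and let $\eta=(\sum_k(|S^k|-1))^{-1}$. For each edge $u\to v$ of $O$, set
$$\mathbf C_O(u,v)=\eta(1-\varepsilon),\qquad \mathbf C_O(v,u)=\eta\varepsilon,$$
and put the remaining mass on the diagonal. This chain has a unique invariant distribution $\pi_O$. We write $\pi_{\mathbf M}$ when $O$ is the response graph of $\mathbf M$.

**Exact and relaxed intervals.** Fix an estimate $\hat{\mathbf M}$, a radius $r>0$ and a function $f:S\to\mathbb R$, and write $\pi f=\sum_s\pi(s)f(s)$. An edge is *uncertain* if its two estimated payoffs differ by less than $2r$. An orientation is *admissible* if it agrees with $\hat{\mathbf M}$ on all other edges. Define
$$I_f(r)=\operatorname{conv}\{\pi_{\mathbf M}f:\mathbf M\text{ strict},\ \|\mathbf M-\hat{\mathbf M}\|_\infty\le r\},\qquad R_f(r)=\operatorname{conv}\{\pi_Of:O\text{ admissible}\}.$$
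Clearly $I_f(r)\subseteq R_f(r)$. For $f=\mathbf 1_s$ we write $I_s$ and $R_s$. These are, respectively, the interval sought and the interval computed in [13]. As there, the uncertainty set is a box, with no constant-sum or symmetry constraint.

**Computing the relaxed interval.** By average-reward dynamic programming, $\max R_f(r)$ is the least $\lambda$ for which some $g:S\to\mathbb R$ satisfies
$$\lambda\ge f(u)+\max_{O\text{ admissible}}\big((\mathbf C_O-\mathbf I)g\big)(u)\qquad\forall u\in S.$$
The key point, as in [13, Theorem 5.1], is that directing every uncertain edge towards larger $g$ attains all these maxima at once. Each maximum is a linear term plus a positive multiple of $\sum_v(g(v)-g(u))_+$, summed over the uncertain edges at $u$. A linear program of polynomial size therefore gives the endpoint and an optimal orientation. Replacing $f$ by $-f$ gives the other endpoint.

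## 3 Inflation guarantees

Our main result says that a genuine game matches or exceeds whatever a cyclic orientation achieves. Proofs for this section are in Appendix B.

**Theorem 3.1 (Upper bound).** *For all $\hat{\mathbf M}$, $r$ and $f$, we have*
$$I_f(r)\subseteq R_f(r)\subseteq I_f(\kappa r)$$
*with $\kappa=n-1$, and also, for every $y\ge1$, with*
$$\kappa=31+12\,\frac{\log_2(3Kn/\varepsilon)}{\log_2(1+y)}+24\,y\log_2n .$$
*In particular, $\kappa=31+12\log_2(3Kn^3/\varepsilon)$ suffices. For rational inputs, tables witnessing the second inclusion can be found in polynomial time.*

There is no additive error and no mixing assumption. The dependence on $K$ is logarithmic, although the chain may have $n^K$ states.

The proof cuts each line into blocks of nearby payoffs, and sorts each block by the value function $g$. A cut gives up some useful reversals of uncertain edges. Sorting gains reversals of longer edges, which the relaxation could not use. We place the cuts so that, at every profile, the gain covers the loss up to a small remainder. If this could not be done within a logarithmic range of payoffs, a bounded quantity would grow exponentially. The remainders are then paid for by the profile with the largest surplus.

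**Theorem 3.2 (Lower bound).** *Let $h,d$ be positive integers with $hd\ge2$ and $h(2^d-1)\le n-1$, and let $\varepsilon\le(3h)^{-hd}/(800n^4)$. For every $\kappa\in[1,hd)$, there are a two-player $n\times n$ table $\hat{\mathbf M}$ and a profile $t$ with*
$$\max R_t(1)\ge0.99,\qquad \max I_t(\kappa)\le0.95 .$$

Let $\kappa^*(n,\varepsilon)$ be the infimum of those $\kappa$ for which $R_f(r)\subseteq I_f(\kappa r)$ holds for all two-player $n\times n$ tables and all $r$ and $f$.

**Corollary 3.3.** *Uniformly over $n\ge4$ and $a\ge20$,*
$$\kappa^*(n,n^{-a})=\Theta\Big(\min\Big\{n,\ \frac{a\log n}{\log a}\Big\}\Big).$$
*If $\varepsilon\le(3n)^{-n}/(800n^4)$, then $\kappa^*(n,\varepsilon)=n-1$.*

The perturbation, introduced to make the chain irreducible, thus also controls how faithful the relaxation is.

## 4 Hardness of exact propagation

We next show that the exact interval cannot be computed efficiently, even very roughly. The proof is in Appendix C.

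**Theorem 4.1.** *Fix $\kappa\in[1,2)$ and $\gamma\in(0,1/2)$. Given a two-player $n\times n$ table $\hat{\mathbf M}$ and a profile $s$, it is NP-hard to distinguish between the following cases:*

1. *$I_s(1)\supseteq[\gamma,1-\gamma]$ for all $\varepsilon\le n^{-2}$;*
2. *$I_s(\kappa)\subseteq[1-\gamma,1]$ for all $\varepsilon\le n^{-2}$.*

It is therefore hard to tell a certain winner from a profile whose weight is almost undetermined. At $\varepsilon=n^{-2}$, inflation $O(\log n)$ is achievable in polynomial time, while any fixed inflation below 2 is NP-hard.

The common radius matters. Theorem 3.1 extends, with the same proof, to radii that depend on the line. If radii may vary arbitrarily within a line, then Theorem 4.1 holds for *every* fixed inflation factor (Remark C.1).

## 5 Sampling until the top rank is certain

ResponseGraphUCB [13] runs until all edges are resolved, so its cost depends on the smallest payoff gap $\Delta$ across an edge. Theorem 3.1 lets us analyze a rule that can stop sooner.

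Suppose outcomes lie in $[0,1]$, the true table $\mathbf M$ is strict, and $\pi_{\mathbf M}$ has a unique top profile $s^*$. The *margin* $\rho$ is the supremum of the radii within which every strict table around $\mathbf M$ has $s^*$ as its unique top profile. Always $\rho\ge\Delta/2$.

**Algorithm 1.** For $N=1,2,\dots$:

1. Simulate each profile once and update the empirical table $\hat{\mathbf M}$.
2. Set $r_N=\sqrt{\ln(4K|S|N^2/\delta)/(2N)}$.
3. If some $s$ satisfies $\min R_{\mathbf 1_s-\mathbf 1_{s'}}(r_N)>0$ for all $s'\ne s$, return $s$.

**Theorem 5.1.** *Let $\kappa$ be as in Theorem 3.1, and put $\bar r=\min\{1,\max\{\rho/(\kappa+1),\Delta/4\}\}$. Each round of Algorithm 1 takes polynomial time. With probability at least $1-\delta$, the algorithm returns $s^*$ after $O(\bar r^{-2}\log(2K|S|/(\bar r\delta)))$ samples per profile.*

The proof is in Appendix D. The rule adapts to $\rho$ up to logarithmic factors, although Theorem 4.1 shows that $\rho$ is NP-hard to approximate within any fixed factor below 2.

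## 6 Conclusions

Exact propagation of payoff uncertainty through α-Rank is intractable. Under uniform sampling, however, the shortest path relaxation loses at most a factor $O(\log(Kn/\varepsilon))$ in the payoff radius. Our results are worst-case statements with unoptimized constants, and the logarithmic bound improves on $n-1$ only once there are several hundred strategies. We leave open whether a different polynomial-time method achieves constant inflation, and what happens when plausible tables must be constant-sum.

# Appendices

## A Related work

The relaxed interval is due to Rowland et al. [13], building on PageRank optimization [2, 4]. Their Theorem 5.1 shows that nothing is lost by letting the two ends of an edge choose its direction separately. We study the preceding step, which replaces payoff tables by orientations. Later work on α-Rank under uncertainty uses Bayesian sampling [12], low-rank completion [3], or distributions over utilities [11].

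The closest hardness result is that of Csáji et al. [2], for PageRank optimization with prescribed pairs of mutually exclusive edges. Our reduction uses the same kind of exclusion, but must obtain it from the transitivity of payoffs in a two-player game. Brill et al. [1] prove hardness of finding possible equilibrium actions in incompletely specified games.

In the language of robust Markov decision processes, $I_f$ comes from a non-rectangular uncertainty set. Evaluation over such sets is NP-hard in general [15], and structured cases in which dynamic programming remains exact are known [5, 6]. Theorem 3.1 instead compares an inexact relaxation with the original problem at a larger radius. Its proof uses the classical perturbation identity for invariant distributions [14], and a growth argument in the spirit of region growing [8]. Region growing bounds the total weight of a cut, whereas we need a bound at each vertex.

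## B Proofs of results from Section 3

### B.1 Proof of Theorem 3.1

We first prove a lemma about a single line $V$, equipped with a function $g:V\to\mathbb R$. Call a directed edge *wrong* if it points to the endpoint with strictly smaller $g$. For an orientation of $V$, let $\operatorname{cost}(u)$ be the sum of $|g(u)-g(v)|$ over the wrong edges $\{u,v\}$ at $u$. Then
$$\sum_{v\in V:\,u\to v}(g(v)-g(u))=\sum_{v\in V}(g(v)-g(u))_+-\operatorname{cost}(u).\tag{1}$$
Given a *layer* map $\ell:V\to\mathbb Z$, define
$$c(u)=\sum_{\ell(v)\le\ell(u)-2}(g(u)-g(v))_++\sum_{\ell(v)\ge\ell(u)+2}(g(v)-g(u))_+ .\tag{2}$$
If all edges between layers at least two apart point towards the smaller layer index, then $\operatorname{cost}\ge c$ pointwise.

**Lemma B.1.** *Let $|V|\le n$, $\tau\in(0,1)$ and $y\ge1$. Let $J$ be an integer with $J>2q_0$, where*
$$q_0=2+\frac{\log_2(3/\tau)}{\log_2(1+y)}+2y\log_2n .$$
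*There is a block map $b:V\to\mathbb Z$, with $b(v)-\lfloor\ell(v)/(3J)\rfloor\in\{0,1\}$, that has the following property. Order $V$ by placing smaller $b$ higher and, within a block, larger $g$ higher, breaking ties arbitrarily. Direct all edges upwards. Then the surplus $e=c-\operatorname{cost}$ satisfies*
$$\max_Ve\ge0,\qquad \min_Ve\ge-\tau\max_Ve .$$

*Proof.* Window $p$ consists of the elements with $\lfloor\ell(v)/(3J)\rfloor=p$. We define $b$ on each nonempty window $W$ separately, numbering its layers $0,\dots,3J-1$.

For $u\in W$, let $P(u)$ and $Q(u)$ be the first and second sums in (2), restricted to $v\in W$. Put
$$\Gamma=\max_{u\in W}\min\{P(u),Q(u)\}.$$
If $\Gamma>0$, let $\sigma=\tau\Gamma/4$. If $\Gamma=0$, let $\sigma>0$ be smaller than every nonzero value of $|g(u)-g(v)|$. In both cases $\Gamma\le4\sigma/\tau$.

*Step 1: choosing thresholds.* For $0\le j<J$, let $G_j$ be the union of layers $3j$ and $3j+1$, and set
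$$P_j(\theta)=\sum_{i<j}\sum_{v\in G_i}(\theta-g(v))_+,\qquad Q_j(\theta)=\sum_{i>j}\sum_{v\in G_i}(g(v)-\theta)_+ .$$
Let $\theta_0=\min_Wg$ and $\theta^*=1+\max_Wg$. Given $\theta_j$, let $\theta_{j+1}$ be the largest $\theta\in[\theta_j,\theta^*]$ with
$$\big|\{v\in G_j:\theta_j\le g(v)<\theta\}\big|\,(\theta-\theta_j)\le\sigma+\tfrac12\min\{P_j(\theta_j),Q_j(\theta)\}.\tag{3}$$
A largest solution exists: $\theta_j$ is a solution, the left side is nondecreasing and left-continuous, and the right side is nonincreasing and continuous.

Abbreviate $P_j=P_j(\theta_j)$ and $Q_j=Q_j(\theta_{j+1})$. Different groups $G_j$ are at least two layers apart. Hence
$$u\in G_j,\quad \theta_j\le g(u)\le\theta_{j+1}\quad\Longrightarrow\quad P(u)\ge P_j,\quad Q(u)\ge Q_j .\tag{4}$$

*Step 2: the thresholds reach $\theta^*$.* Suppose for contradiction that $\theta_J<\theta^*$. Put $w_j=\theta_{j+1}-\theta_j$ and $m_j=|\{v\in G_j:\theta_j\le g(v)\le\theta_{j+1}\}|$. Inequality (3) fails just above $\theta_{j+1}$, so
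$$m_jw_j\ge\sigma+\tfrac12\min\{P_j,Q_j\}\qquad(0\le j<J).\tag{5}$$
In particular $m_j\ge1$, and (4) gives $\min\{P_j,Q_j\}\le\Gamma$. Keeping only the elements counted by the $m_i$ gives
$$P_j\ge\sum_{i<l<j}m_iw_l,\qquad Q_j\ge\sum_{j<l<i}m_iw_l .\tag{6}$$

These relations are symmetric under reversing the indices and exchanging $P$ with $Q$. We may therefore assume that $P_j\le Q_j$ for $q\ge J/2$ indices. Keep only those indices and relabel them $1,\dots,q$ in order. This only removes terms from the sums in (6). Define
$$\mu_j=\sum_{i\le j}m_i,\qquad A_j=2\sigma+\sum_{i<l\le j}m_iw_l .$$
For $2\le j\le q$, we have $A_{j-1}\le2\sigma+P_j$ by (6). Thus $m_jw_j\ge A_{j-1}/2$ by (5), and $A_{q-1}\le2\sigma+\Gamma\le(3/\tau)A_1$. Writing $z_j=\mu_{j-1}/m_j$, we obtain
$$A_j=A_{j-1}+\mu_{j-1}w_j\ge(1+z_j/2)A_{j-1},\qquad \mu_j=(1+1/z_j)\mu_{j-1}.$$

Consider the indices $2\le j\le q-1$. Each one with $z_j\ge2y$ multiplies $A$ by at least $1+y$, so there are at most $\log_2(3/\tau)/\log_2(1+y)$ of these. Each other index multiplies $\mu$ by at least $1+1/(2y)\ge2^{1/(2y)}$. Since $1\le\mu_j\le n$, there are at most $2y\log_2n$ of those. Hence $q\le q_0<J/2$, a contradiction.

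*Step 3: defining the blocks.* Give layer $3j$ the threshold $\theta_j$, and layers $3j+1$ and $3j+2$ the threshold $\theta_{j+1}$. Set $b(v)=p$ if $g(v)$ is at least the threshold of its layer, and $b(v)=p+1$ otherwise. The first layer lies entirely in block $p$. By Step 2, the last lies entirely in block $p+1$, as does the first layer of the next window.

Suppose $\{u,v\}$ is a wrong edge with $g(u)<g(v)$. Then $b(u)<b(v)$. Since thresholds are nondecreasing within each window, this forces $\ell(u)<\ell(v)$. If the layers differ by at least two, the edge is counted in both $c(u)$ and $c(v)$. Otherwise $u$ and $v$ lie in layers $3j$ and $3j+1$ of one window, and
$$\theta_j\le g(u)<g(v)<\theta_{j+1}.$$
Call such a wrong edge *short*. By (3) and (4), the short edges at any $u\in W$ cost it at most
$$\sigma+\tfrac12\min\{P(u),Q(u)\}.\tag{7}$$

*Step 4: bounding the surplus.* If $b(u)=p$, then $u$ is above every element of $W$ with smaller $g$, so no edge contributing to $P(u)$ is wrong. If $b(u)=p+1$, then likewise no edge contributing to $Q(u)$ is wrong. The wrong edges at $u$ that are not short therefore cost at most $c(u)-\min\{P(u),Q(u)\}$. Together with (7), this gives
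$$e(u)\ge\tfrac12\min\{P(u),Q(u)\}-\sigma\qquad(u\in W).$$
If $\Gamma>0$, then $e\ge-\tau\Gamma/4$ on $W$, and $e\ge\Gamma/4$ at an element attaining $\Gamma$. If $\Gamma=0$, then (7) and the choice of $\sigma$ rule out short edges, so $e\ge0$ on $W$. Both conclusions of the lemma follow. ∎

*Proof of Theorem 3.1.* Fix an admissible orientation $O$. It suffices to find a strict table $\mathbf M'$ within $\kappa r$ of $\hat{\mathbf M}$ whose chain $\mathbf C'$ and invariant distribution $\pi'$ satisfy $\pi'f\ge\pi_Of$. Applying this to $-f$ handles the lower endpoint.

Since $\mathbf C_O$ is irreducible, there is a $g$ with $(\mathbf I-\mathbf C_O)g=f-(\pi_Of)\mathbf 1$. Multiplying by $\pi'$ and using (1), we find that for any $\mathbf M'$,
$$\pi'f-\pi_Of=\pi'(\mathbf C'-\mathbf C_O)g=\eta(1-2\varepsilon)\sum_{\text{lines }V}\ \sum_{u\in V}\pi'(u)\big(\operatorname{cost}^V_O(u)-\operatorname{cost}^V_{\mathbf M'}(u)\big).\tag{8}$$
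Each payoff entry belongs to exactly one line, so we may construct $\mathbf M'$ line by line. We make every inner sum in (8) nonnegative. On a line $V$ of player $k$, write $x=\hat{\mathbf M}^k|_V$.

*The factor $n-1$.* Consider the connected components of the uncertain edges of $V$. On each component, $x$ has a range of length less than $2r(n-1)$. Move its payoffs to distinct values close to the midpoint of that range, ordered by $g$. No payoff moves by more than $(n-1)r$. Edges between components retain their directions in $O$, and no edge within a component is wrong. Hence no cost increases.

*The logarithmic factor.* Apply Lemma B.1 with
$$\ell(v)=\lfloor-x(v)/(2r)\rfloor,\qquad \tau=\varepsilon/(Kn)\le\eta\varepsilon,\qquad J=\lfloor2q_0\rfloor+1 .$$
Give $v$ the payoff $-6Jr\,b(v)$, plus an offset in $(0,r)$ that realizes the order within its block. Since $|x(v)+6Jr\,b(v)|\le6Jr$, each payoff moves by at most $(6J+1)r\le(12q_0+7)r=\kappa r$.

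Edges between layers at least two apart are not uncertain, so $\operatorname{cost}^V_O\ge c$. The inner sum in (8) is therefore at least $\sum_{u\in V}\pi'(u)e(u)$. Let $z$ maximize $e$ on $V$. However the other lines are ordered, invariance gives
$$\pi'(z)\ge\sum_{u\in V\setminus\{z\}}\pi'(u)\mathbf C'(u,z)\ge\eta\varepsilon\,\pi'(V\setminus\{z\}).$$
Consequently
$$\sum_{u\in V}\pi'(u)e(u)\ge e(z)\big(\pi'(z)-\tau\pi'(V\setminus\{z\})\big)\ge0 .$$

Finally, an optimal $O$ comes from the linear program in Section 2, and $g$ from a linear system. Each threshold is found by solving the piecewise linear inequality (3), and we may assume $J\le n$, since otherwise the first construction is better. The witnesses are thus computable in polynomial time. ∎

### B.2 Proof of Theorem 3.2

For two-player $n\times n$ games, it is convenient to use the generator $(\mathbf C_O-\mathbf I)/(\eta(1-2\varepsilon))$, which has the same invariant distribution. It splits as $\mathbf G_0+\mathbf G_1$. Under $\mathbf G_0$, the *noise-free walk*, each outgoing edge is followed at rate 1. Under $\mathbf G_1$, each neighbor is reached at rate $\nu=\varepsilon/(1-2\varepsilon)$. The total noise rate is $\beta=2(n-1)\nu$, which is at most $4n\varepsilon$ for $\varepsilon\le1/4$. Player 2's payoffs order each row, and player 1's payoffs order each column.

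**Lemma B.2.** *Let $Z$ be a set of sinks of $O$ that the noise-free walk reaches in expected time at most $T$ from every profile. Then $\pi_O(Z)\ge1-\beta T$.*

*Proof.* The expected hitting time $\varphi$ satisfies $\mathbf G_0\varphi=-\mathbf 1_{S\setminus Z}$ and $\mathbf G_1\varphi\le\beta T$. The claim follows from $\pi_O(\mathbf G_0+\mathbf G_1)\varphi=0$. ∎

*Proof of Theorem 3.2.* Let $D=hd$, and note that $n\ge D+1\ge3$. Partition the columns into sets $V_0,\dots,V_D$. Here $|V_j|=2^{\lfloor j/h\rfloor}$ for $j\le D-2$, and $V_D=\{c^*\}$. The set $V_{D-1}$ holds the remaining columns, of which there are at least $2^{d-1}$.

Choose $\omega\in(2\kappa/D,2)$. In row 1, give player 2 payoff $-j\omega$ on $V_j$. On all other lines, use gaps larger than $2\kappa$, arranged so that:

- $c^*$ is the best column in every row other than row 1;
- row 1 is best in every column other than $c^*$;
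- in column $c^*$, row 2 is best and row 1 is second.

Let $t=(2,c^*)$, which is a sink, and let $z=(1,c^*)$.

*The relaxed interval.* In row 1, direct all edges between $V_j$ and $V_{j+1}$ towards $V_{j+1}$. Direct all other edges according to $\hat{\mathbf M}$, breaking ties arbitrarily. This is admissible at radius 1.

From outside row 1, the noise-free walk reaches row 1 or $t$ in expected time at most 1. It leaves row 1 only by the move $z\to t$. It leaves each $V_j$ in expected time at most 1. For $j\le D-2$, it exits to $V_{j+1}$ with probability at least $1/(3h)$, since $\sum_{i\le j}|V_i|\le2h|V_{j+1}|$. The exits $V_{D-1}\to z$ and $z\to t$ each have probability at least $1/n$.

From anywhere in row 1, the walk therefore reaches $t$ within $D+1\le n$ exits with probability at least $(3h)^{-D}n^{-2}$. Lemma B.2 applies with $T=2n^3(3h)^D$, and gives $\pi_O(t)\ge1-8n^4(3h)^D\varepsilon\ge0.99$.

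*The exact interval.* Take any strict table within $\kappa$ of $\hat{\mathbf M}$, with invariant distribution $\pi$. Let $B$ be the set of profiles above $z$ in row 1. It is nonempty because $D\omega>2\kappa$, and no directed edge leaves it. Let $A=\{(i,c^*):i\ge3\}$. The directed edges leaving $A$ go only to $t$ and $z$. Balancing inflow and outflow for $A$, $\{z\}$ and $B$ gives
$$(n-2)\nu\,\pi(t)\le(2+\beta)\pi(A),\qquad \pi(A)\le(1+|B|+\beta)\pi(z),\qquad |B|\pi(z)\le\beta\pi(B).$$
Since $|B|\ge1$ and $\beta\le0.01$,
$$\pi(B)\ge\frac{(n-2)\nu}{\beta(2+\beta)^2}\,\pi(t)\ge\frac{\pi(t)}{4(2+\beta)^2}\ge\frac{\pi(t)}{17}.$$
Hence $\pi(t)\le17/18<0.95$. ∎

### B.3 Proof of Corollary 3.3

For the upper bound, take $y=\sqrt a$ in Theorem 3.1.

For the lower bound, note that $800n^4\le n^{a/2}$. The condition on $\varepsilon$ in Theorem 3.2 therefore holds whenever $(3h)^{hd}\le n^{a/2}$. This inequality and the conditions on $h$ and $d$ are satisfied by the following choices.

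- If $a\le\sqrt n$, take $d=\lfloor\frac12\log_2n\rfloor$ and $h=\lfloor a/\log_2(3a)\rfloor$. Then $hd=\Omega(a\log n/\log a)$.
- If $a>\sqrt n$, take $d=1$ and $h=\min\{n-1,\lfloor a/4\rfloor\}$. Then $hd=\Omega(\min\{n,a\})$, which suffices because $\log n/\log a<2$.

For the last statement, take $d=1$ and $h=n-1$. ∎

## C Proof of Theorem 4.1

We reduce from the gap version of Max-Cut [7]. There are rational constants $0<c_0<c_1\le1$ for which it is NP-hard to distinguish multigraphs with a cut of at least $c_1|E|$ edges from those in which every cut has at most $c_0|E|$ edges. We may assume there are no isolated vertices.

We first build a *core* game, in which each line has some *active* cells ranked above all its other cells. The noise-free walk never leaves the active cells. Except for the three payoffs in each switch below, all payoff gaps exceed 4, so the corresponding comparisons cannot change.

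**Wires, relays and coins.** A *wire* is a column with two active cells. The lower is an *output* of one row, and the higher is an *input* of another. In each row, outputs rank above inputs. A *relay* is a row with one output, and a *coin* is a row with two.

A walk entering a coin first reaches either output with equal probability. From the lower output, it takes the wire or moves to the upper output with equal probability. It thus leaves by the lower output with probability $1/4$.

Von Neumann's method [9] turns such coins into fair ones. Rejection sampling then implements any distribution with common denominator $L$, using $O(L)$ rows and columns and $O(\log(2L))$ expected time. We insert a relay whenever a wire would join a row to itself. Two further rows each contain a single active cell, an input. These cells are sinks, called $s$ and $t$.

**Switches.** Fix a rational $\omega\in(\kappa,2)$. A *switch* is a row with three active cells $u,v,w$, having estimated payoffs $2\omega,\omega,0$. The active cells in their columns are ordered as
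$$\mathrm{in}_1<u<\mathrm{fail},\qquad \mathrm{in}_2<v<\mathrm{mid},\qquad w<\mathrm{pass}.$$
The five named cells lie in five separate relays. The cells $\mathrm{in}_1$ and $\mathrm{in}_2$ are outputs, and the other three are inputs.

Within radius $\kappa$, the cell $u$ always ranks above $w$. Within radius 1, the cell $v$ can be placed at the top, middle or bottom. Following the outgoing edges gives two facts.

- From $\mathrm{in}_1$, the walk exits at mid with probability $\frac12\cdot\frac12=\frac14$ if $v$ is at the top, and with probability 0 otherwise. Its only other exit is fail.
- From $\mathrm{in}_2$, the walk exits at pass with probability $\frac12\cdot\frac13\cdot\frac12=\frac1{12}$ if $v$ is at the bottom, and with probability 0 otherwise.

**Stages.** A *stage* has one switch for each vertex of the graph. Let $\zeta=(c_1-c_0)/200$. The walk picks a vertex with probability proportional to its degree, and enters that switch at $\mathrm{in}_1$. Whenever it exits a switch at mid, it continues with probability $\zeta$, and otherwise fails the stage. To continue, it picks a uniform edge at the current vertex and enters the other endpoint's switch at $\mathrm{in}_2$. Exiting at pass or fail ends the stage with that result.

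Let $X$ and $Y$ be the sets of vertices whose switches have $v$ at the top and at the bottom, respectively. These sets are disjoint. Let $E(X,Y)$ be the set of edges between them. The probability of passing after exactly one continuation is
$$\frac{\zeta\,|E(X,Y)|}{96|E|},$$
and two or more continuations occur with probability at most $\zeta^2$. If a large cut exists, some table within radius 1 therefore has pass probability at least $p_1=\zeta c_1/96$. Otherwise, every strict table within radius $\kappa$ has pass probability at most $p_0=\zeta c_0/96+\zeta^2<p_1$.

**Amplification.** Choose a constant integer $m$ and a rational $q\in(0,1)$ with $p_0^m\le\gamma q/2$ and $q\le\gamma p_1^m/2$. Connect a *start* relay to $m$ separate stages in series. Passing the last stage leads to $t$. Failing any stage leads to $s$ with probability $q$, and otherwise back to the start.

Let $\psi(u)$ be the probability that the noise-free walk from $u$ is absorbed at $t$, and let $\psi_0$ be its value on the active cells of the start relay. If one attempt passes all stages with probability $P$, then $\psi_0=P/(P+(1-P)q)$. Hence $\psi_0\ge1-\gamma/2$ for a suitable table within radius 1 when a large cut exists. Otherwise, $\psi_0\le\gamma/2$ for every strict table within radius $\kappa$.

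The core has at most $n_0$ rows and at most $n_0$ columns, with $n_0$ polynomial in $|E|$. Each attempt ends in absorption with probability at least $q$. The expected absorption time from any active cell is therefore at most a polynomial $T_0$, uniformly over the tables considered.

**Padding.** It remains to convert $\psi_0$ into an α-Rank weight. Add padding rows and columns to obtain an $n\times n$ game. Order the lines from worst to best as follows:

- core lines: inactive core cells, then padding cells, then active cells;
- padding rows: core columns, then padding columns;
- padding columns: core rows other than the start, then padding rows, then the start row.

Every inactive cell on a core line has an edge to an active cell, and every other inactive cell has an edge into the start row. Thus $\{s,t\}$ is reached from anywhere in expected time at most $T=T_0+3$, which does not depend on $n$.

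Let $F$ consist of the cells that lie in a padding column and in either a padding row or the start row. The walk leaves $F$ only through active cells of the start relay, so $\psi=\psi_0$ on $F$. Any other cell outside the core moves into $F$ at rate at least $n-n_0$, and into the core at rate at most $n_0$. Hence $|\psi-\psi_0|\le n_0/n$ outside the core.

Let $\bar\psi(u)$ be the average of $\psi$ over the neighbors of $u$. At least a fraction $1-n_0/n$ of the neighbors of $s$, and of $t$, lie outside the core. So $|\bar\psi-\psi_0|\le2n_0/n$ at both sinks.

Now $\mathbf G_0\psi=0$, so invariance gives $\pi\mathbf G_1\psi=0$, that is, $\pi\psi=\pi\bar\psi$. Lemma B.2 gives $\pi(s)+\pi(t)\ge1-\beta T$. Since $\psi(s)=0$ and $\psi(t)=1$, it follows that
$$|\pi(t)-\psi_0|\le2\beta T+2n_0/n .$$
For $\varepsilon\le n^{-2}$ we have $\beta\le4/n$. Choose $n$, polynomial in $|E|$, so that $(12T+2n_0)/n\le\gamma/2$. Then
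$$\pi(t)\ge\psi_0-\gamma/2,\qquad \pi(s)\ge1-\psi_0-\gamma/2 .$$

If all cuts are small, every strict table within radius $\kappa$ has $\pi(s)\ge1-\gamma$, which is case 2. If a large cut exists, some table within radius 1 has $\pi(t)\ge1-\gamma$, and so $\pi(s)\le\gamma$. The table $\hat{\mathbf M}$ itself has $\psi_0=0$, and so $\pi(s)\ge1-\gamma$. This is case 1. ∎

**Remark C.1.** Suppose each entry has its own radius, and fix any $\kappa\ge1$. Take $\omega=1$. Give radius 2 to the row payoff of each switch cell $v$, and radius 0 to all other entries. Place the inactive cells of the switch rows below $-2\kappa$. Multiplying all radii by $\kappa$ then produces no new response graphs, so the same reduction applies.

## D Proof of Theorem 5.1

Each round solves at most $|S|^2$ of the linear programs in Section 2. By Hoeffding's inequality and a union bound, $\|\hat{\mathbf M}-\mathbf M\|_\infty\le r_N$ holds in all rounds, except with probability at most $\sum_N\delta/(2N^2)<\delta$. Assume that it holds. The true response graph is then always admissible, so any profile returned is $s^*$.

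If $r_N<\Delta/4$, no edge is uncertain, and the algorithm stops. If $(\kappa+1)r_N<\rho$, every strict table within $\kappa r_N$ of $\hat{\mathbf M}$ has $s^*$ as its unique top profile. For each $f=\mathbf 1_{s^*}-\mathbf 1_{s'}$ with $s'\neq s^*$, Theorem 3.1 then gives
$$\min R_f(r_N)\ge\min I_f(\kappa r_N)>0,$$
and again the algorithm stops. It has therefore stopped once $r_N<\bar r$, which happens for some $N=O(\bar r^{-2}\log(2K|S|/(\bar r\delta)))$. ∎
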